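# How Many Periods Count? Minimax Rates for Conditional Factor Models with Persistent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semiparametric conditional factor model of Chen, Roussanov, and Wang without weak dependence of the errors. The errors are independent of the characteristics, have bounded second moments and long-run variance at most $L\in[1,T]$, and are otherwise arbitrary. Characteristic paths are i.i.d. across assets, non-collinear, and covariance stationary, with no mixing or Markov condition. A formula in nuclear norms gives a lower bound for estimating the nonconstant parts of the alpha and beta functions. A new estimator attains this bound in short panels. When all basis functions share an autocorrelation matrix $C$, the $T$ periods count as $T/L+(\operatorname{tr}C^{1/2})^2/T$. Examples show that regressed-PCA can miss the optimal rate by a power of $T$, and that neither independence nor stationarity can simply be dropped.

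## 1 Introduction

How much does a longer panel reveal about the dependence of alphas and betas on characteristics? Chen, Roussanov, and Wang (2021, henceforth CRW) study the model

$$y_{it}=\mu_t+\alpha(z_{it})+\beta(z_{it})'f_t+\varepsilon_{it},\qquad i\le N,\ t\le T.\tag{1}$$

Here $f_t$ collects $K$ latent factors, and $\alpha$ and $\beta$ are additive functions of $M$ characteristics with smoothness $\kappa>1/2$. We have moved their constant terms into a free time effect $\mu_t$.

CRW's regressed-PCA estimates $J$ sieve coefficients per characteristic with squared error $O_p(J^{-2\kappa}+J/N^2+J/(NT))$ (their Theorem 4.1). Every period counts in full because the errors are weakly dependent (their Assumption B.3(iii)). CRW also observe, in their Section 2.2, that unexplained pricing errors and exposures, $e_{\alpha,it}+e_{\beta,it}'f_t$, can be absorbed into $\varepsilon_{it}$. If these components persist, however, weak dependence fails.

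We determine how far the theorem can be extended to such errors. We keep CRW's assumption that errors are independent of characteristics, and we bound only their second moments and their long-run variance $L$. Cross-sectional dependence is unrestricted, and so is serial dependence when $L=T$. Characteristic paths are i.i.d. across assets, non-collinear, and covariance stationary up to constant factors. Put $\gamma=2\kappa/(2\kappa+1)$.

First, we prove that no estimator of $\alpha$ or $\beta$ beats the rate $r$ defined in (4) below. Second, we attain $r$ without knowing the law of the characteristics, provided that the panel is short. It suffices that $LT(NT)^{1/(2\kappa)}\log N=o(N)$. Third, we evaluate $r$. For characteristics that are redrawn at random dates, with autocorrelation matrix $C$,

$$r\asymp (NT_{\rm eff})^{-\gamma},\qquad T_{\rm eff}=\frac TL+\frac{(\operatorname{tr}C^{1/2})^2}{T}.$$

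For a characteristic that diffuses with relaxation time $\tau$ there are four regimes. In one of them the rate is $\sqrt{L\tau}/(NT\log(eL))$, whatever the smoothness.

Finally, three examples mark the limits of these results. In the first, regressed-PCA is no faster than $N^{-\gamma}$, although $(NT)^{-\gamma}$ is attainable. In the second, the errors are only mean-independent of current characteristics, and no estimator beats $N^{-\gamma}$. In the third, one break in the correlation of the characteristics lets the latent factors conceal an alpha, and $r$ becomes unattainable.

Three lines of earlier work are closest. The first allows components that characteristics do not explain. Fan, Liao, and Wang (2016) do so with static characteristics, and Chen (2022) with time-invariant asset effects. Choi and Yuan (2025) allow an alpha that is exactly orthogonal to the characteristics in each cross-section, with weakly dependent noise. These papers give upper bounds and inference for particular error structures. Petersen (2009) documents the failure of Fama–MacBeth standard errors under firm effects.

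The second line concerns worst-case noise. Least favorable noise proportional to the square root of the signal spectrum is classical in robust filtering (Kassam and Poor, 1985). Borusyak, Hull, and Munro (2026) minimize the worst-case variance of recentered instrumental variable estimators of a scalar effect over Schatten-norm classes of errors. Armstrong, Weidner, and Zeleneev (2022) use weights of small operator norm against interactive effects. The scalar calculation that opens Section 2 belongs to this line, and we do not claim it.

The third line is nonparametric. Yang (2001) shows that, with an i.i.d. design, error dependence matters essentially only through the mean. Our lower bound uses Gaussian priors on an ellipsoid, as in Pinsker (1980) and Pathak, Wainwright, and Xiao (2024), and $r$ is a matrix analogue of the modulus in Donoho (1994). What we add is a matching pair of bounds for unknown functions and latent factors under an unknown stationary design. The main step converts weights that work on average over time into portfolios with identical exposures in every period.

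Section 2 presents the estimator and Section 3 interprets it. Section 4 states the results, and Section 5 concludes. Assumptions and proofs are in the appendices.

## 2 Estimation Method

A heuristic with one regressor and no factors conveys the idea. Let $Y=\theta X+\varepsilon$, where all matrices are $N\times T$, and estimate $\theta$ by $\operatorname{tr}(W'Y)/\operatorname{tr}(W'X)$ with columns of $W$ that sum to zero. Because assets are exchangeable, the variance is at most about $T\|W\|_2^2/\operatorname{tr}(W'X)^2$, however the errors are correlated. Least squares takes $W=X$. The bound is instead minimized by setting all singular values of $X$ to one. It then equals $T/\|X\|_*^2\approx T/\{N(\operatorname{tr}C^{1/2})^2\}$.

### 2.1 Decorrelated Regressed-PCA

Let $z_{it}\in[0,1]^M$ and $\phi_j(u)=\sqrt2\cos(\pi ju)$. Let $\phi(z)$ list the $\phi_j(z_m)$, $j\ge1$, $m\le M$, in increasing order of $j$, and let $D$ be the diagonal matrix with corresponding entries $j^\kappa$. Write $\alpha=a'\phi$ and $\beta=B'\phi$, with $a'B=0$ and $B'B=I_K$. A known constant $R$ bounds $\|Da\|$ and $\|DB\|_F$. Finite vectors and matrices are padded with zeros, and $D$ is truncated, as needed.

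Set $J=\lceil(NT)^{1/(2\kappa)}\rceil$ and $p=JM$. Let $\Phi_t$ be the $N\times p$ matrix of the first $p$ basis functions at date $t$, with demeaned columns, and let $Y_t=(y_{1t},\dots,y_{Nt})'$. For a family of matrices $W=(W_1,\dots,W_T)$ define

$$\|W\|_{\mathcal S}^2=\max_{\Sigma\in\mathcal S_L}\sum_{t,s}\Sigma_{ts}\operatorname{tr}(W_t'W_s),\qquad \mathcal S_L=\{\Sigma:0\preceq\Sigma\preceq LI_T,\ \max_t\Sigma_{tt}\le1\}.$$

The estimator has three steps.

1. **Factors.** Fix $J_0$ with $RJ_0^{-\kappa}\le1/2$. Compute $\tilde Y_t=(\Phi_t'\Phi_t)^{-1}\Phi_t'Y_t$, and let $\tilde Y^0$ collect the first $J_0M$ rows of $(\tilde Y_1,\dots,\tilde Y_T)$. The columns of $\hat F/\sqrt T$ are the leading $K$ right singular vectors of $\tilde Y^0M_T$, where $M_T=I_T-1_T1_T'/T$.

2. **Portfolios.** Over $p\times p$ matrices $A$ and $N\times p$ matrices $W_t$, solve the convex program
$$\hat r=\min\Big\{\|(I_p-A)D^{-1}\|_2^2+T^{-2}\|W\|_{\mathcal S}^2:\ W_t'\Phi_t=A,\ W_t'1_N=0\text{ for all }t\Big\}.\tag{2}$$
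Among the solutions, take the unique one with the smallest $\sum_t\|W_t\|_F^2$.

3. **Functions.** Put $\check Y=(W_1'Y_1,\dots,W_T'Y_T)$ and $\check B=\check Y\hat F/T$. Let $\hat P$ be a rank-$K$ orthogonal projection whose range contains the columns of $\check B$, and set $\hat a=(I-\hat P)\check Y1_T/T$.

### 2.2 Key Properties

Program (2) does not involve returns, and relabeling the assets permutes the rows of its solution in the same way. This symmetry replaces all conditions on cross-sectional dependence. The value $\hat r$ is also a computable error rate that does not require stationarity (Theorem 4.2(i)). The method takes $K$, $\kappa$, $R$, and $L$ as known, and $L=T$ is always a valid choice.

## 3 Asset Pricing Interpretation

The columns of $W_t$ are zero-cost portfolios. The constraint $W_t'\Phi_t=A$ keeps their exposures fixed over time, which preserves the factor structure of their returns.

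The portfolios of Fama and MacBeth (1973) have $A=I_p$ and the smallest weights date by date. When characteristics persist, they hold similar positions month after month, so a persistent unexplained alpha is not averaged away. Program (2) accepts more risk within a month in exchange for less overlap between months. Its weights use future characteristics, so they serve for estimation and cannot be traded.

## 4 Econometric Analysis

We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. Constants in $\lesssim$ and $\asymp$ depend only on $(\kappa,K,M,R)$. An estimator is a vector $\hat a$ together with a rank-$K$ orthogonal projection $\hat P$. With $P=BB'$, its loss is

$$\mathrm{Loss}=\|\hat a-a\|^2+\|\hat P-P\|_F^2.$$

The first term is $\int(\hat\alpha-\alpha)^2$. The second is $2\min_H\int\|\hat\beta-H'\beta\|^2$ when $\hat\beta$ is orthonormalized.

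### 4.1 The Minimax Rate

For a positive semidefinite $T\times T$ matrix $C$, define

$$\mathcal T(C)=\frac{\operatorname{tr}C}{L}+\frac{(\operatorname{tr}C^{1/2})^2}{T}.\tag{3}$$

For a finite square matrix $\Lambda$, let $C_\Lambda$ have entries $\operatorname{tr}\operatorname{Cov}(\Lambda'\phi(z_{it}),\Lambda'\phi(z_{is}))$, $t,s\le T$. The rate is

$$r=\sup_{\Lambda\neq0}\frac{(\operatorname{tr}\Lambda)^2}{\|D\Lambda\|_*^2+N\,\mathcal T(C_\Lambda)}.\tag{4}$$

Clearly $r\le1$. Under Assumption A.2, Lemma B.6 gives $(NT)^{-\gamma}\lesssim r\lesssim(NT/L)^{-\gamma}$.

**Theorem 4.1.** *Fix a law of the characteristics that satisfies Assumptions A.2 and A.4, and let $T\ge K+1$. For each $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$ and $R$, such that every estimator obeys*

$$\sup\Pr(\|\hat a-a\|^2\ge cr)\ge1-\eta,\qquad\sup\Pr(\|\hat P-P\|_F^2\ge cr)\ge1-\eta.$$

*The suprema are over parameters and errors that satisfy Assumptions A.1 and A.3. Gaussian errors that are i.i.d. across assets suffice.*

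Let $\Gamma$ be the $Tp\times Tp$ covariance matrix of the first $p$ basis functions, stacked over dates.

**Theorem 4.2.** *Consider the estimator of Section 2.1 along any sequence of models that satisfy Assumptions A.1–A.3, with $N\to\infty$, $K+1\le T\le N$, and $J\log N=o(N)$.*

*(i) $\mathrm{Loss}=O_p(\hat r+1/(NT))$. Also, $\|\hat F-M_TFG\|_F^2/T=O_p(1/N)$ for a matrix $G$ with $\|G\|_2+\|G^{-1}\|_2=O_p(1)$.*

*(ii) If, in addition, Assumption A.4 holds and*

$$TJ\log N=o\big(N\{L^{-1}+\lambda_{\min}(\Gamma)\}\big),\tag{5}$$

*then $\hat r\lesssim r$ with probability tending to one, and $\mathrm{Loss}=O_p(r)$.*

Thus $r$ is the minimax rate under (5), with no logarithmic gap. If $L$ is bounded or $\lambda_{\min}(\Gamma)$ is bounded away from zero, (5) is, up to a logarithm, the condition $J=o(N/T)$ that CRW use for inference. For every $L$, it holds when $T\le N^b$ with $b<(2\kappa-1)/(4\kappa+1)$.

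### 4.2 Explicit Rates

The designs in this subsection satisfy Assumptions A.2 and A.4. The rates below are therefore always lower bounds, and they are attained under (5).

In a *redraw design*, the dates of each asset are randomly partitioned, and every class receives an independent uniform draw from $[0,1]^M$. Let $C_{ts}$ be the probability that $t$ and $s$ lie in the same class, and suppose that it depends only on $t-s$.

**Corollary 4.1.** *In a redraw design, $r\asymp(N\mathcal T(C))^{-\gamma}$. In particular:*

*(i) Suppose that, independently over dates, $z_{it}$ is a fresh draw with probability $\omega$ and a permanent value $z_{i0}$ otherwise. Then $\mathcal T(C)\asymp T/L+\omega T$.*

*(ii) If $C_{ts}=e^{-|t-s|/\tau}$ with $\tau\ge1$, then $\mathcal T(C)\asymp T/L+(T/\tau)\log^2(e\min\{\tau,T\})$.*

In these designs, $r\asymp(NT)^{-\gamma}$ holds under unrestricted serial dependence if and only if $\operatorname{tr}C^{1/2}\asymp T$. Ergodicity is not needed, as (i) shows.

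**Corollary 4.2.** *Let $M=1$, and let $z_{it}$ be a stationary reflected Brownian motion on $[0,1]$ with variance $2/(\pi^2\tau)$ per period, $\tau\ge1$. With $\ell=\log(e\min\{L,\tau\})$,*

$$r\asymp(NT)^{-\gamma}+\min\left\{\Big(\frac{L}{NT}\Big)^{\gamma},\ \frac{\sqrt{L\tau}}{NT\ell},\ \frac{\tau}{NT\ell^2}\right\}.$$

Fine features of a diffusing characteristic decorrelate quickly, so persistence mainly harms the coarse ones. This is why two entries of the minimum do not involve $\kappa$.

### 4.3 Three Limits

The first two propositions use the design of Corollary 4.1(i) with $M=1$, $\omega=1/2$, and $L=T$. There $\lambda_{\min}(\Gamma)=3/4$, so our estimator attains $(NT)^{-\gamma}$ whenever $TJ\log N=o(N)$.

**Proposition 4.1** (Fama–MacBeth averages). *In this design let $T\le N$ and $\varepsilon_{it}=e_i$, with $e_i$ i.i.d. $N(0,1)$. Compute $\tilde Y_t$ with any nonrandom sieve size $J'$ such that $J'\log N=o(N)$. Consider any estimator with $\hat P$ acting on $\mathbb R^{J'}$ and $\hat a=(I-\hat P)\sum_t\tilde Y_t/T$. For large $N$ there are parameters satisfying Assumption A.1 at which $\mathrm{Loss}\gtrsim N^{-\gamma}$ with probability at least $1/2$.*

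This covers regressed-PCA applied to the slope coefficients. No correction of $\hat P$ alone can repair it.

**Proposition 4.2** (Mean independence). *In the same design, replace Assumption A.3 by the conditions that the paths $(z_{it},\varepsilon_{it})_{t\le T}$ are i.i.d. across assets, $E[\varepsilon_{it}\mid z_{it}]=0$, and $E\varepsilon_{it}^2\le1$. Then there is $c>0$ such that, for all $T\ge K+1$, every estimator has $\sup\Pr(\|\hat a-a\|^2\ge cN^{-\gamma})\ge1/2$.*

**Proposition 4.3** (One break). *Let $M=3$, $K=2$, and $L=T\ge3$. There is a design that satisfies Assumption A.2, is stationary on each half of the sample, and has $r\asymp(NT)^{-\gamma}$. Yet for large $N$, every estimator has $\sup\Pr(\|\hat a-a\|^2\ge1/(16N))\ge1/4$ under Assumptions A.1 and A.3.*

The last bound is of larger order than $r$ when $T/N^{1/(2\kappa)}\to\infty$, which is compatible with (5) for $\kappa\ge2$. Nonstationarity, which is harmless under CRW's weak dependence, can therefore change the rate once errors persist.

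## 5 Conclusion

In short panels with stationary characteristics that are independent of the errors, the value of the time dimension is given by (4). Cross-sectional dependence does not affect this rate, and serial dependence enters through (3). We have not determined the rate when (5) or stationarity fails, and we have not addressed adaptation to $L$ or inference.

## Appendix A. Assumptions

Throughout, $\kappa>1/2$, $K\ge1$, and $M$ are fixed. The constant $R$ is fixed and sufficiently large in terms of $K$ and $\kappa$. All laws may change with $(N,T)$.

**Assumption A.1** (Functions and factors). $a'B=0$, $B'B=I_K$, $\|Da\|\le R$, and $\|DB\|_F\le R$. The $\mu_t$ and $F=(f_1,\dots,f_T)'$ are nonrandom, with $\max_t\|f_t\|\le R$ and $\lambda_{\min}(F'M_TF/T)\ge1/R$.

**Assumption A.2** (Characteristics). The paths $(z_{i1},\dots,z_{iT})$ are i.i.d. across $i$. For all $t$ and $p$, the covariance matrix of the first $p$ entries of $\phi(z_{it})$ has eigenvalues in $[1/R,R]$.

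**Assumption A.3** (Errors). The array of errors is independent of the array $Z$ of characteristics. The $T\times T$ matrix with entries $N^{-1}\sum_iE[\varepsilon_{it}\varepsilon_{is}]$ belongs to $\mathcal S_L$, where $1\le L\le T$.

**Assumption A.4** (Stationarity up to constants). For every $p$ there is a block Toeplitz matrix $\Gamma^0$, with $p\times p$ blocks, such that $R^{-1}\Gamma^0\preceq\Gamma\preceq R\Gamma^0$.

These conditions do not nest those of CRW, who allow differently distributed assets and nonstationary characteristics, and who measure sieve error in the supremum norm. Assumption A.3 permits errors that are common to all assets, which is why we do not estimate the constant terms.

Write $C^0_\Lambda$ for the matrix with entries $\operatorname{tr}(\Lambda'\Gamma^0_{ts}\Lambda)$. It is Toeplitz, and $R^{-1}C^0_\Lambda\preceq C_\Lambda\preceq RC_\Lambda^0$.

## Appendix B. Proofs of Theoretical Results

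We use three standard facts. First, the Cauchy–Schwarz inequality gives

$$(\operatorname{tr}C^{1/2})^2/T=\inf\{\operatorname{tr}(\Sigma^{-1}C):\Sigma\succ0,\ \operatorname{tr}\Sigma=T\},\tag{6}$$

with the infimum approached by $\Sigma\propto(C+\epsilon I)^{1/2}$. Hence $\mathcal T$ is monotone, homogeneous of degree one, and superadditive, and $\mathcal T(C)\le2\operatorname{tr}C$.

Second, a Gaussian vector $g$ with any mean and covariance $V\ne0$ satisfies

$$\Pr(\|g\|^2\le\delta\operatorname{tr}V)\le\sqrt{e\delta}.\tag{7}$$

Indeed, $Ee^{-u\|g\|^2}\le\det(I+2uV)^{-1/2}\le(2u\operatorname{tr}V)^{-1/2}$, and Markov's inequality applies with $u=1/(2\delta\operatorname{tr}V)$.

Third, let $S_1,\dots,S_n$ be i.i.d. positive semidefinite matrices with mean $I_q$ and norm at most $b$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) implies, for $0<\delta<1$,

$$\Pr\Big(\Big\|\frac1n\sum_kS_k-I_q\Big\|_2>\delta\Big)\le2q\,e^{-n\delta^2/(3b)}.\tag{8}$$

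### B.1 Proof of Theorem 4.1

Choose $\Lambda$ whose ratio in (4) is at least $r/2$, padded to have at least $2K$ rows. Replacing it by $(\Lambda\Lambda')^{1/2}$ preserves the denominator and does not decrease the numerator, so take $\Lambda\succeq0$.

Let the columns of $B_0$ be either the first $K$ coordinate vectors or the next $K$, and put $P_0=B_0B_0'$. One of the two choices satisfies

$$\operatorname{tr}\{(I-P_0)\Lambda\}\ge\tfrac12\operatorname{tr}\Lambda.\tag{9}$$

With $\iota_k$ denoting coordinate vectors, let $f_t^0$ cycle through $-\iota_1,\iota_1,\iota_1+\iota_2,\dots,\iota_1+\iota_K$. These points are affinely independent, and each occurs at least $T/(2K+2)$ times. The sample covariance of $f_t^0$ is therefore bounded below in terms of $K$. Its first entry, $\sigma_t$, equals $\pm1$.

Lemma B.2, applied to $C^0_\Lambda$, gives a positive definite $\Sigma\in\mathcal S_L$ with $\operatorname{tr}(\Sigma^{-1}C_\Lambda)\le3R^2\mathcal T(C_\Lambda)$. Let the vectors $(\xi_{it})_{t\le T}$ be i.i.d. $N(0,\Sigma)$, and put $x_{it}=\phi(z_{it})-E\phi(z_{it})$. In both submodels below, the data are equivalent to $Z$ and

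$$u_{it}=\theta'x_{it}+\xi_{it}.$$

After multiplying each asset's vector by $\Sigma^{-1/2}$, Lemma B.1 applies with $n=3R^2N\mathcal T(C_\Lambda)$. Its threshold $\rho$ is then at least $c'r$, where $c'$ depends only on $\eta$ and $R$.

*Alpha.* Take

$$B=B_0,\quad a=(I-P_0)\theta,\quad f_t=f_t^0+B_0'\theta,\quad \mu_t=-\theta'E\phi(z_{it}),\quad\varepsilon_{it}=\xi_{it}.$$

Assumption A.1 holds when $\|D\theta\|\le1/9$. By (9), Lemma B.1 with $\Pi=I-P_0$ and $v=\hat a$ proves the first claim.

*Beta.* Take $a=0$, loadings $\tilde B=B_0+\theta\iota_1'$, factors $f_t^0$, $\mu_t=-\sigma_t\theta'E\phi(z_{it})$, and $\varepsilon_{it}=\sigma_t\xi_{it}$. Normalize by $B=\tilde B(\tilde B'\tilde B)^{-1/2}$ and $f_t=(\tilde B'\tilde B)^{1/2}f_t^0$. When $\|D\theta\|\le1/9$, the singular values of $\tilde B$ lie in $[8/9,10/9]$. Then Assumption A.1 holds, and

$$\|P-P_0\|_2=\|(I-P_0)B\|_2\le1/8.$$

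Apply Lemma B.1 with $\Pi=I-\hat P$ and $v=-\Pi B_0\iota_1$. If $\operatorname{tr}(\Pi\Lambda)<\frac14\operatorname{tr}\Lambda$, then (9) forces $\|\hat P-P_0\|_2>1/4$, so $\|\hat P-P\|_F^2\ge1/64\ge r/64$. In the other case of the lemma, since $B_0\iota_1+\theta$ lies in the range of $P$,

$$c'r\le\|(I-\hat P)(B_0\iota_1+\theta)\|^2\le(10/9)^2\|\hat P-P\|_F^2.\qquad\square$$

#### B.1.1 Technical Lemmas

**Lemma B.1.** *Let $\theta$ range over vectors supported on a fixed finite set of coordinates, and let $\Lambda\succeq0$ be a nonzero matrix on those coordinates. The data are $Z$ and $X\theta+\xi$, where $X=X(Z)$, $\xi$ is standard normal and independent of $Z$, and $E\|X\Lambda\|_F^2\le n$. Let the orthogonal projection $\Pi$ and the vector $v$ depend on the data. Then there is $\theta$ with $\|D\theta\|\le1/9$ under which, with probability at least $1-\eta$,*

$$\operatorname{tr}(\Pi\Lambda)<\tfrac14\operatorname{tr}\Lambda\quad\text{or}\quad\|\Pi\theta-v\|^2\ge\rho:=\frac{c_\eta(\operatorname{tr}\Lambda)^2}{\|D\Lambda\|_*^2+n}.$$

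*Here $c_\eta>0$ depends only on $\eta$.*

*Proof.* Put $h=\eta/3$ and $S=(D\Lambda^2D+\epsilon I)^{1/2}$, with $\epsilon>0$ so small that $\operatorname{tr}S\le2\|D\Lambda\|_*$. Draw $\theta\sim N(0,\Omega)$, where $\Omega=hD^{-1}SD^{-1}/(81\operatorname{tr}S)$. By Markov's inequality, each of the events $\|D\theta\|>1/9$ and $\|X\Lambda\|_F^2>n/h$ has probability at most $h$. Moreover,

$$\operatorname{tr}(\Lambda\Omega^{-1}\Lambda)\le81(\operatorname{tr}S)^2/h\le324\|D\Lambda\|_*^2/h.$$

The posterior is Gaussian with covariance $V=(\Omega^{-1}+X'X)^{-1}$. When $\|X\Lambda\|_F^2\le n/h$ and $\operatorname{tr}(\Pi\Lambda)\ge\frac14\operatorname{tr}\Lambda$, Cauchy–Schwarz yields

$$\operatorname{tr}(\Pi V\Pi)\ge\frac{\{\operatorname{tr}(\Pi\Lambda)\}^2}{\operatorname{tr}(\Lambda V^{-1}\Lambda)}\ge\frac{h(\operatorname{tr}\Lambda)^2}{5184(\|D\Lambda\|_*^2+n)}.$$

Apply (7) to $\Pi\theta-v$ given the data, with $\delta=h^2/e$. The stated event and $\|D\theta\|\le1/9$ then hold jointly with probability at least $1-3h$. Some value of $\theta$ does at least as well as this average. $\square$

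**Lemma B.2.** *If $C\succeq0$ is nonzero and Toeplitz, some positive definite $\Sigma\in\mathcal S_L$ has $\operatorname{tr}(\Sigma^{-1}C)\le3\mathcal T(C)$.*

*Proof.* By (6), pick $\Sigma_*\succ0$ with trace $T$ and $\operatorname{tr}(\Sigma_*^{-1}C)\le\frac32(\operatorname{tr}C^{1/2})^2/T$. For $0\le h<T$, let $\Sigma_h$ be block diagonal. Its first block is the principal submatrix of $\Sigma_*$ on $\{h+1,\dots,T\}$, and its second is the one on $\{1,\dots,h\}$.

The inverse of a principal submatrix, padded with zeros, is dominated by $\Sigma_*^{-1}$. Since $C$ is Toeplitz, it follows that $\operatorname{tr}(\Sigma_h^{-1}C)\le2\operatorname{tr}(\Sigma_*^{-1}C)$. By convexity the same bound holds for $\bar\Sigma=T^{-1}\sum_h\Sigma_h$, which has unit diagonal. Take $\Sigma=(\bar\Sigma^{-1}+I/L)^{-1}$, which is dominated by both $\bar\Sigma$ and $LI$. $\square$

### B.2 Proof of Theorem 4.2

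Note that $\|W\|_{\mathcal S}^2$ is the maximum of $E\|\sum_t\xi_tW_t\|_F^2$ over $\xi\sim N(0,\Sigma)$, $\Sigma\in\mathcal S_L$. Hence $\|\cdot\|_{\mathcal S}$ is a norm. Since $I_T\in\mathcal S_L$,

$$\sum_t\|W_t\|_F^2\le\|W\|_{\mathcal S}^2\le L\sum_t\|W_t\|_F^2.\tag{10}$$

By Lemma B.4 with $\epsilon=0$ and a union bound, with probability tending to one,

$$\Phi_t'\Phi_t/N\succeq I_p/(6R)\quad\text{for all }t.\tag{11}$$

*Part (i).* Let $a_p$ and $B_p$ be the first $p$ rows of $a$ and $B$. For some scalars $c_t$,

$$Y_t=c_t1_N+\Phi_t(a_p+B_pf_t)+\Delta_t+\varepsilon_t,$$

where $\Delta_t$ is the sieve remainder centered at its expectation. Assumptions A.1 and A.2 give $E\sum_t\|\Delta_t\|^2\lesssim NTJ^{-2\kappa}\le1$.

We begin with the factors. On (11), the weights that produce a column of $\tilde Y^0$ have squared Frobenius norm $O(1/N)$. By Lemma B.3,

$$\tilde Y^0M_T=B^0F'M_T+U,\qquad\|U\|_F^2=O_p(T/N),$$

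where $B^0$ consists of the first $J_0M$ rows of $B$. Its singular values are at least $1/2$ by the choice of $J_0$.

Let the diagonal matrix $\hat S$ and the matrix $\hat O$ hold the leading $K$ singular values and left singular vectors of $\tilde Y^0M_T/\sqrt T$. Weyl's inequality gives $\|\hat S^{-1}\|_2=O_p(1)$. Therefore

$$\hat F=M_T\tilde Y^{0\prime}\hat O\hat S^{-1}=M_TFG+\Xi,\qquad G=B^{0\prime}\hat O\hat S^{-1}=O_p(1),\quad\|\Xi\|_F^2=O_p(T/N).$$

Put $H=F'M_T\hat F/T$, so that $\|H\|_2\le R$. From $I_K=\hat F'\hat F/T=G'H+o_p(1)$, both $G^{-1}$ and $H^{-1}$ are $O_p(1)$.

Next let $\mathcal E$ have columns $W_t'(\Delta_t+\varepsilon_t)$, and recall that $\|W\|_{\mathcal S}^2\le T^2\hat r$. Apply Lemma B.3 to $\varepsilon_t$, and Cauchy–Schwarz with (10) to $\Delta_t$. This gives $\|\mathcal E\|_F=O_p(T\sqrt{\hat r})$, and $\|\mathcal Eg\|=O_p(T\sqrt{\hat r})$ for each nonrandom $g$ with bounded entries. Since $T\le N$,

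$$\|\mathcal E\hat F\|_F\le\|\mathcal EM_TF\|_F\|G\|_2+\|\mathcal E\|_F\|\Xi\|_F=O_p(T\sqrt{\hat r}).$$

The bias satisfies $\|Aa_p-a\|+\|AB_p-B\|_F\lesssim\delta_N$, where $\delta_N=\sqrt{\hat r}+(NT)^{-1/2}$. Because $\hat F'1_T=0$, we have $\check B=AB_pH+\mathcal E\hat F/T$. With $\bar f=F'1_T/T$, it follows that

$$\|\check B-BH\|_F+\|\check Y1_T/T-a-B\bar f\|=O_p(\delta_N).$$

Part (i) now follows from the identities

$$\|\hat P-P\|_F=\sqrt2\,\|(I-\hat P)(BH-\check B)H^{-1}\|_F,$$

$$\hat a-a=(I-\hat P)(\check Y1_T/T-a-B\bar f)+(P-\hat P)(a+B\bar f).$$

*Part (ii).* Since $r\gtrsim1/(NT)$, it suffices to find a feasible point of (2) with value $O(r)$.

Write $\Gamma^0=X'X$, where $X=(X_1,\dots,X_T)$ has blocks of $p$ columns. Let $\nu_d(\Lambda)$ be the nuclear norm of the matrix with columns $\operatorname{vec}(X_t\Lambda)$, $t\le d$. Then $\nu_T(\Lambda)=\operatorname{tr}\{(C_\Lambda^0)^{1/2}\}$. By (4), every $p\times p$ matrix $\Lambda$ satisfies

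$$|\operatorname{tr}\Lambda|\le\sqrt r\,\|D\Lambda\|_*+\sqrt{rRNT/L}\,\|\Lambda\|_F+\sqrt{rRN/T}\,\nu_T(\Lambda).$$

By the Hahn–Banach theorem, $I_p=A_0+A_1+A_2$, where each functional $\operatorname{tr}(A_k\Lambda)$ is dominated by the corresponding term on the right. In particular,

$$\|A_0D^{-1}\|_2^2\le r,\qquad\|A_1\|_F^2\le rRNT/L.$$

Lemma B.5 supplies matrices $\Psi_t$ with

$$\Psi_t'X_t=A_2\ \text{ for every }t,\qquad\|\Psi\|_{\mathcal S}^2\lesssim NT^2r.$$

We now transfer these weights to the sample. Let $\Phi=(\Phi_1,\dots,\Phi_T)$, and let $\tilde X=(\tilde X_1,\dots,\tilde X_T)$ stack $\Phi/\sqrt N$ on top of $L^{-1/2}I_{Tp}$. By (5) and Lemma B.4 with $\epsilon=1/L$, with probability tending to one,

$$\tilde X'\tilde X\succeq\Gamma/6\succeq X'X/(6R).$$

On this event $\Upsilon=\tilde X(\tilde X'\tilde X)^{-1}X'$ satisfies $\Upsilon'\tilde X_t=X_t$ and $\|\Upsilon\|_2^2\le6R$.

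Let $U_t$ be the first $N$ rows of $\Upsilon\Psi_t$. Its columns lie in the span of $\Phi$, so $U_t'1_N=0$. Also $\|U\|_{\mathcal S}^2\lesssim NT^2r$. Expanding $A_2=(\Upsilon\Psi_t)'\tilde X_t$ gives

$$A_2=U_t'\Phi_t/\sqrt N+G_t,\qquad\sum_t\|G_t\|_F^2\le\frac{6R}L\sum_t\|\Psi_t\|_F^2\lesssim\frac{NT^2r}{L},$$

where $G_t$ is the contribution of the remaining rows. Define

$$W_t=U_t/\sqrt N+\Phi_t(\Phi_t'\Phi_t)^{-1}(A_1+G_t)'.$$

Then $W_t'1_N=0$ and $W_t'\Phi_t=I_p-A_0$ for all $t$. By (10) and (11),

$$\|W\|_{\mathcal S}^2\lesssim T^2r+\frac LN\Big(T\|A_1\|_F^2+\sum_t\|G_t\|_F^2\Big)\lesssim T^2r.$$

Hence $\hat r\lesssim r$. $\square$

#### B.2.1 Technical Lemmas

The first lemma is the classical variance formula for permutation statistics (Hoeffding, 1951).

**Lemma B.3.** *Let Assumptions A.2 and A.3 hold, and let $\mathcal Z$ be the $\sigma$-field of permutation-invariant functions of $Z$. Suppose that $W(Z)$ is permutation equivariant and $W_t'1_N=0$. Then, for nonrandom $g\in[-1,1]^T$,*

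$$E\Big[\Big\|\sum_tg_tW_t'\varepsilon_t\Big\|^2\,\Big|\,\mathcal Z\Big]\le2\|W\|_{\mathcal S}^2,\qquad E\big[\|W_t'\varepsilon_t\|^2\mid\mathcal Z\big]\le2\|W_t\|_F^2.$$

*Proof.* Given $\mathcal Z$ and the errors, the paths are in uniformly random order. For a uniform permutation matrix $\Pi$ and vectors $w,\tilde w\perp1_N$, symmetry gives $E[\Pi w\tilde w'\Pi']=w'\tilde w\,M_N/(N-1)$. The first expectation is thus

$$\frac1{N-1}\sum_{t,s}g_tg_s\operatorname{tr}(W_t'W_s)\,E[\varepsilon_t'M_N\varepsilon_s].$$

Since $0\preceq M_N\preceq I_N$, the matrix with entries $g_tg_sE[\varepsilon_t'M_N\varepsilon_s]/N$ lies in $\mathcal S_L$. This proves the first bound. Taking $g=\iota_t$ in the display proves the second. $\square$

**Lemma B.4.** *Let $v_1,\dots,v_N\in[-\sqrt2,\sqrt2]^q$, $N\ge2$, be i.i.d. with covariance $V$ and sample covariance $\hat V$. Let $0\le\epsilon\le1$ and $\lambda=\lambda_{\min}(V)+\epsilon>0$. Then $\hat V+\epsilon I\succeq V/6$ except with probability at most $2qe^{-N\lambda/(180q)}$.*

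*Proof.* Put $d_k=(v_{2k}-v_{2k-1})/\sqrt2$ for $k\le n=\lfloor N/2\rfloor$. These contrasts are orthonormal and orthogonal to $1_N$, so $N\hat V\succeq\sum_kd_kd_k'$. Apply (8) with $\delta=1/2$ to

$$(V+\epsilon I)^{-1/2}(d_kd_k'+\epsilon I)(V+\epsilon I)^{-1/2},$$

whose norm is at most $5q/\lambda$, and use $n\ge N/3$. $\square$

**Lemma B.5** (Constant exposures). *Suppose that $X'X$ is block Toeplitz and $|\operatorname{tr}(A\Lambda)|\le\zeta\nu_T(\Lambda)$ for all $\Lambda$. Then there are $\Psi_1,\dots,\Psi_T$ with $\Psi_s'X_s=A$ for every $s$ and $\|\Psi\|_{\mathcal S}\le40\,T^{3/2}\zeta$.*

*Proof.* Fix a power of two $d\le(T+1)/2$, and split the dates into at most $2T/d$ windows of length at most $d$. The triangle inequality and the Toeplitz property give $\nu_T\le(2T/d)\nu_d$. By Hahn–Banach and the duality of the nuclear and operator norms, there are $V_1,\dots,V_d$ with

$$\sum_{t\le d}V_t'X_t=A,\qquad\Big\|\sum_{t\le d}v_tV_t\Big\|_F\le\frac{2T\zeta}d\|v\|\quad\text{for all }v.$$

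For $0\le h\le T-d$, the blocks $(X_1,\dots,X_d)$ and $(X_{1+h},\dots,X_{d+h})$ have the same Gram matrix. Some orthogonal matrix $O_h$ therefore maps the first to the second.

Let $\mathcal I_d=\{s:d\le\min(s,T+1-s)<2d\}$. For $s\in\mathcal I_d$ define

$$\Psi_s=\sum_{t\le d}O_{s-t}V_t.$$

All shifts $s-t$ lie in $[0,T-d]$, and $\Psi_s'X_s=\sum_tV_t'X_t=A$.

The set $\mathcal I_d$ has at most $2d$ elements and uses at most $4d$ distinct shifts. For $v$ supported on $\mathcal I_d$,

$$\Big\|\sum_sv_s\Psi_s\Big\|_F=\Big\|\sum_hO_h\sum_{t\le d}v_{t+h}V_t\Big\|_F\le8T\zeta\|v\|.$$

Matrices in $\mathcal S_L$ have diagonal entries at most one. The part of $\Psi$ on $\mathcal I_d$ thus has $\mathcal S$-norm at most $8T\zeta\sqrt{2d}$. The sets $\mathcal I_d$ partition the dates, and $\sum_d\sqrt{2d}\le5\sqrt T$. $\square$

### B.3 Proofs of Corollaries 4.1 and 4.2

*Corollary 4.1.* Here $C_\Lambda=\|\Lambda\|_F^2C$, so Lemma B.6(iii) gives the rate. In (i), $C=(1-q)1_T1_T'+qI_T$ with $q=1-(1-\omega)^2\asymp\omega$. Hence

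$$\operatorname{tr}C^{1/2}=\sqrt{(1-q)T+q}+(T-1)\sqrt q\asymp\sqrt T+T\sqrt\omega.$$

Part (ii) follows from Lemma B.7. In both parts we use $T/L\ge1$. $\square$

*Corollary 4.2.* The $\phi_j$ are eigenfunctions of the transition operator. Different frequencies are therefore uncorrelated at all lags, and frequency $j$ has autocorrelation matrix $C_j=C(\tau/j^2)$, in the notation of Lemma B.7. By that lemma,

$$T_j:=\mathcal T(C_j)\asymp T\{1/L+g(\tau/j^2)\},$$

where $g(u)=u^{-1}\log^2(e\min\{u,T\})$ for $u\ge1$ and $g(u)=1$ for $u<1$. Put

$$j_*=\frac{\sqrt{\tau/L}}{\ell},\qquad j_1=\max\{1,j_*\},\qquad S=\frac{\tau}{\ell^2j_1}=\min\Big\{\frac{\sqrt{L\tau}}\ell,\frac\tau{\ell^2}\Big\}.$$

For the upper bound, superadditivity gives $\mathcal T(C_\Lambda)\ge\sum_jT_j\Lambda_{jj}^2$. We bound $\sum_jT/T_j$ over three ranges.

- Indices $j<j_1$ exist only if $j_*>1$, and then they contribute at most $Lj_*=S$.
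- For $j_1\le j\le\sqrt\tau$, let $u=\tau/j^2$ and $m=\min\{L,\tau\}$. Then $m/u\le(j/j_1)^2$, so
$$\ell/\log(e\min\{u,T\})\le1+\log^+(m/u)\lesssim(j/j_1)^{1/4}.$$
Thus $T/T_j\lesssim\tau\ell^{-2}j^{-3/2}j_1^{-1/2}$, and these terms sum to $O(S)$.
- Each index $j>\sqrt\tau$ contributes $O(1)$.

Lemma B.6(i) now yields $r\lesssim(NT)^{-\gamma}+S/(NT)$. We also have $r\lesssim(NT/L)^{-\gamma}$.

For the lower bound, Lemma B.7 gives $C_j\preceq c\,C_n$ for $n\le j<2n$, with an absolute constant $c$. By Lemma B.6(ii), $r\gtrsim\min\{n^{-2\kappa},n/(NT_n)\}$ for every $n$.

If $j_*<1$, then $\tau<L\ell^2$ and $\log(e\tau)\le3\ell$. So $T_1\lesssim T\ell^2/\tau$, and $n=1$ gives $r\gtrsim\min\{1,S/(NT)\}$.

If $j_*\ge1$, then $\ell=\log(eL)$. Every $n\le j_*$ has $\tau/n^2\ge L\ell^2$, and hence $T_n\lesssim T/L$. The choice $n=\lfloor\min\{j_*,(NT/L)^{1/(2\kappa+1)}\}\rfloor$ gives $r\gtrsim\min\{S/(NT),(NT/L)^{-\gamma}\}$.

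In both cases we also have $r\gtrsim(NT)^{-\gamma}$. $\square$

#### B.3.1 Technical Lemmas

**Lemma B.6.** *Let $n\ge1$ be an integer.*

*(i) If $\mathcal T(C_\Lambda)\ge\sum_kT_k\Lambda_{kk}^2$ for all $\Lambda$, then $r\le n^{-2\kappa}+\sum_{k\le nM}1/(NT_k)$.*

*(ii) If the projection $\Lambda$ on the frequencies $n\le j<2n$ has $\mathcal T(C_\Lambda)\lesssim nS$, then $r\gtrsim\min\{n^{-2\kappa},n/(NS)\}$.*

*(iii) Let $S\ge1$. If $\mathcal T(C_\Lambda)\gtrsim S\|\Lambda\|_F^2$ for all $\Lambda$, then $r\lesssim(NS)^{-\gamma}$. The same holds with both inequalities reversed. Under Assumption A.2, the first version applies with $S=T/L$ and the second with $S=T$.*

*Proof.* For (i), note that $\sum_{k>nM}|\Lambda_{kk}|\le n^{-\kappa}\|D\Lambda\|_*$, and apply Cauchy–Schwarz. For (ii), use $\operatorname{tr}\Lambda=nM$ and $\|D\Lambda\|_*\le nM(2n)^\kappa$. For (iii), take $n\asymp(NS)^{1/(2\kappa+1)}$ in (i) and (ii), and note that Assumption A.2 gives $\operatorname{tr}C_\Lambda\asymp T\|\Lambda\|_F^2$. $\square$

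The next lemma concerns the matrices of Kac, Murdock, and Szegő (1953).

**Lemma B.7.** *Let $T\ge2$ and $C(u)_{ts}=e^{-|t-s|/u}$. For $u\ge1$,*

$$\operatorname{tr}C(u)^{1/2}\asymp\sqrt T+Tu^{-1/2}\log(e\min\{u,T\}).$$

*For $u\le4$, all eigenvalues of $C(u)$ are of order one. If $u/4\le u'\le u$, then $C(u')\preceq c\,C(u)$ for an absolute constant $c$.*

*Proof.* Put $\varrho=e^{-1/u}$. The eigenvalues lie between the extremes of the spectral density, $(1-\varrho)/(1+\varrho)$ and its reciprocal. This proves the second claim, and the third when $u\le4$. With $\mathsf L$ the Laplacian of the path on $T$ vertices,

$$(1-\varrho^2)C(u)^{-1}=(1-\varrho)^2I+\varrho\,\mathsf L+\varrho(1-\varrho)(\iota_1\iota_1'+\iota_T\iota_T').$$

For $u\ge1$ we have $\varrho\asymp1$ and $1-\varrho\asymp1/u$. Comparing coefficients proves the third claim when $u>4$.

For $0\le k<T$, the eigenvalues of $\mathsf L$ are $4\sin^2\{\pi k/(2T)\}$, and those of $\mathsf L+\iota_1\iota_1'+\iota_T\iota_T'$ are $4\sin^2\{\pi(k+1)/(2T+2)\}$. For $k\ge1$, the $(k+1)$th largest eigenvalue of $C(u)$ is therefore of order $u^{-1}(1/u+k/T)^{-2}$. The square roots of these eigenvalues sum to the order of the second term in the first claim. Finally, the largest eigenvalue is at most $T$, and $\operatorname{tr}C(u)^{1/2}\ge\sqrt T$. $\square$

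### B.4 Proofs of Propositions 4.1–4.3

*Proposition 4.1.* Take $B=(\iota_1,\dots,\iota_K)$, and let $f_t$ be the demeaned $f_t^0$. If $J'\le N^{1/(2\kappa+1)}$, put $a=k^{-\kappa}\iota_k$ with $k=J'+K+1$. Then $\mathrm{Loss}\ge k^{-2\kappa}\gtrsim N^{-\gamma}$.

Otherwise put $a=0$. The average of the $\tilde Y_t$ is then $\bar u=\bar W'e$, where $e=(e_1,\dots,e_N)'$ and $\bar W=T^{-1}\sum_t\Phi_t(\Phi_t'\Phi_t)^{-1}$. Let $\Phi_0$ be the demeaned basis matrix of the permanent values $z_{i0}$.

Stack a constant and the first $J'$ basis functions at $z_{it}$ and at $z_{i0}$. This vector has squared norm at most $4J'+1$, and its second-moment matrix has eigenvalues in $[1/2,3/2]$. By (8) and a union bound, in operator norm and uniformly in $t$,

$$\Phi_t'\Phi_t/N=I+o_p(1),\qquad\Phi_0'\Phi_0/N=I+o_p(1),\qquad\Phi_0'\Phi_t/N=I/2+o_p(1).$$

Hence $\Phi_0'\bar W=I/2+o_p(1)$. With probability tending to one, all squared singular values of $\bar W$ lie in $[1/(18N),2/N]$, and $\|\bar u\|\le1$.

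Given the characteristics, $(I-P)\bar u$ is then Gaussian with total variance at least $(J'-K)/(18N)\gtrsim N^{-\gamma}$. When $\|\bar u\|\le1$,

$$\|(I-P)\bar u\|\le\|\hat a\|+\|\hat P-P\|_F\le\sqrt{2\,\mathrm{Loss}}.$$

Inequality (7) with $\delta=1/30$ finishes the proof. $\square$

*Proposition 4.2.* Fix $B$ and $F$ as above, and set $\mu_t=0$. Let $a$ be supported on the frequencies $m\le j<2m$, where $m=K+\lceil N^{1/(2\kappa+1)}\rceil$. With $e_i$ i.i.d. $N(0,1/2)$, define

$$\varepsilon_{it}=2\alpha(z_{i0})-\alpha(z_{it})+e_i.$$

Since $E[\alpha(z_{i0})\mid z_{it}]=\alpha(z_{it})/2$, we have $E[\varepsilon_{it}\mid z_{it}]=0$. Also $E\varepsilon_{it}^2=3\|a\|^2+1/2\le1$ when $\|Da\|\le1/9$.

At every date, $y_{it}-\beta(z_{it})'f_t=2\alpha(z_{i0})+e_i$. Even if the $z_{i0}$ are revealed, the data thus form a regression with $N$ observations. Lemma B.1 with $\Lambda=I_m$, $\Pi=I$, $v=\hat a$, and $n=8Nm$ gives the claim. $\square$

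*Proposition 4.3.* Each asset is a stayer or a mover with equal probability. A stayer keeps one uniform draw $z_{i0}\in[0,1]^3$. A mover draws independent uniforms $u,v$ at each date. It has $z_{it}=(u,u,v)$ for $t\le T/2$ and $z_{it}=(u,v,u)$ afterwards. The eigenvalues in Assumption A.2 lie in $[1/2,3/2]$.

Let $\Lambda_m$ collect the rows of $\Lambda$ that belong to characteristic $m$. Then $C_\Lambda\succeq\frac12\operatorname{diag}(v_1,\dots,v_T)$, where

$$v_t=\begin{cases}\|\Lambda_1+\Lambda_2\|_F^2+\|\Lambda_3\|_F^2,&t\le T/2,\\ \|\Lambda_1+\Lambda_3\|_F^2+\|\Lambda_2\|_F^2,&t>T/2.\end{cases}$$

Since $v_1+v_T\gtrsim\|\Lambda\|_F^2$, we obtain $\mathcal T(C_\Lambda)\asymp T\|\Lambda\|_F^2$. By Lemma B.6(iii), $r\asymp(NT)^{-\gamma}$.

Now take $\mu_t=0$, $\beta(z)=(\phi_1(z_2),\phi_1(z_3))'$, and $\alpha(z)=\vartheta\phi_1(z_1)$, with $\vartheta\in\{0,1/(2\sqrt N)\}$. Let $f_t=f_t^0-\vartheta\iota_1$ in the first half and $f_t=f_t^0-\vartheta\iota_2$ in the second. Give each asset one independent $N(0,1)$ error per half, constant within that half. Assumptions A.1 and A.3 hold for large $N$.

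The returns of movers do not depend on $\vartheta$. Those of a stayer shift by $\vartheta\{\phi_1(z_{i0,1})-\phi_1(z_{i0,2})\}$ in the first half and by $\vartheta\{\phi_1(z_{i0,1})-\phi_1(z_{i0,3})\}$ in the second. The Kullback–Leibler divergence between the two models is therefore $N\vartheta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. The two values of $a$ are $1/(2\sqrt N)$ apart, so under one of them $\|\hat a-a\|\ge1/(4\sqrt N)$ with probability at least $1/4$. $\square$
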